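# A short convergence proof for the regularized penalty method in non-coercive parabolic optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract:** The multi-step regularized penalty method of Kaplan and Tichatschke is considered for solvable convex parabolic control problems whose state constraint satisfies a Slater condition. An elementary proof is given of their theorems on weak convergence of the iterates and convergence of the objective values. One convergence argument serves for bounded and unbounded control sets. It also shows that, for bounded regularization parameters and stopping thresholds larger than twice the error tolerance, their parameter rules can be replaced by two summability conditions containing no constants of the problem.

**Keywords:** Proximal point methods, multi-step regularization, penalty methods, parabolic control problems, state constraints.

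## 1. Introduction

This paper gives a short proof of the convergence theorems of Kaplan, Tichatschke (1998), cited below as [KT]. They concern convex control problems for a linear parabolic equation, in which the optimal controls may form an unbounded set. The state equation is penalized, and each penalized problem is treated by inexact proximal steps with respect to the control alone. The penalty parameter is changed as soon as a step is short.

The multi-step scheme comes from Kaplan, Tichatschke (1994), and its version for elliptic control from Hettich, Kaplan, Tichatschke (1997). For methods with one proximal step per penalty parameter we refer to Auslender, Crouzeix, Fedit (1987), Attouch, Czarnecki, Peypouquet (2011) and Czarnecki, Noun, Peypouquet (2016). The last two papers regularize in all variables and assume a summability condition taken over all iterations. In the multi-step method the number of steps made with each parameter is not known beforehand, so such summability has to be proved.

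The proof in [KT] uses an auxiliary norm and an earlier lemma on partial proximal mappings. Its longest part is an estimate of the penalty error in terms of the penalty parameter $r$. For bounded control sets the order $r^{1-2\nu}$, $\nu>0$, is reached by repeated improvement of a geometric estimate. For unbounded sets a second estimate is derived, with constants growing with the iterates, and a second convergence proof controls this growth.

We replace this by two observations. First, under the Slater condition a single convex combination shows that the penalty error is $O(r)$ globally. Second, $n$ steps with the same parameters cause an error linear in $n$, whereas their optimality gaps add up to a quantity quadratic in $n$. The Cauchy–Schwarz inequality then shows that the total error of the method is finite. This gives Theorem 4.1. The two theorems of [KT] are deduced from it in Theorem 4.2, and no lemma of [KT] is used.

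The tools are classical. The convex combination in Lemma 4.1 is the device of Robinson (1975), and is related to the similar triangles in [KT]. Completing the square to bound the penalty error is standard when a Lagrange multiplier is given; see, for instance, Tran-Dinh (2017, Lemma 1). Lemma 4.2 is the usual three-point inequality, and combining it with the descent of the values goes back to the rate estimates of Güler (1991). Summable errors are treated as in Rockafellar (1976), and uniqueness of the weak limit as in Opial (1967). The termination argument in Theorem 4.2 is that of [KT], carried out in the norm of the controls. We have not found the bound on the total error, or the resulting condition (12), in the literature.

## 2. Formulation of the control problem

Let $\Omega\subset\mathbb R^n$, $n\le3$, be a bounded domain of class $C^2$, and $Q=\Omega\times\,]0,T[$. The state equation is

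$$
\frac{\partial y}{\partial t}+Ay=u\ \text{ in }Q,\qquad y(\cdot,0)=0,\qquad y=0\ \text{ on }\partial\Omega\times\,]0,T[. \tag{1}
$$

Here $Ay=-\sum_{j,l}\partial_j(a_{jl}\partial_l y)+a_0y$ is uniformly elliptic, with coefficients in $C^2(\bar Q)$ and $a_0\ge0$. We write $\|\cdot\|$ and $(\cdot,\cdot)_U$ for the norm and inner product of $U=L_2(Q)$, and put

$$
Y=\Big\{y\in L_2(0,T;H^1_0(\Omega)):\ \frac{\partial y}{\partial t}+Ay\in U,\ y(\cdot,0)=0\Big\},\qquad \|y\|_Y=\Big\|\frac{\partial y}{\partial t}+Ay\Big\|.
$$

Two standard facts underlie the formulation of the problem (Lions, Magenes, 1968): for each $u\in U$, equation (1) has a unique solution $\mathcal Tu\in Y$, and the linear map $y\mapsto y(T)$ is bounded from $Y$ to $L_2(\Omega)$. Thus $\mathcal T$ is a linear isometry of $U$ onto the Hilbert space $Y$, and

$$
\Big\|\frac{\partial y}{\partial t}+Ay-u\Big\|=\|y-\mathcal Tu\|_Y .
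$$

For a given $y_d\in L_2(\Omega)$, the functional

$$
f(y)=\|y(T)-y_d\|^2_{L_2(\Omega)}
$$

is convex and non-negative, and $\sqrt f$ is Lipschitz continuous on $Y$.

Let $U_{ad}\subset U$ and $G\subset Y$ be closed and convex, and $K=G\times U_{ad}$.

**Problem (P):** minimize $J(u)=f(\mathcal Tu)$ subject to $(\mathcal Tu,u)\in K$.

Denote by $J^*$ the optimal value and by $U^*$ the set of optimal controls. A pair $(\mathcal Tv,v)$ with $v\in U^*$ is an *optimal process*. As in [KT], we assume throughout that

$$
U^*\ne\emptyset,\qquad\text{and}\qquad \mathcal T\tilde u\in\operatorname{int}G\ \text{ for some }\tilde u\in U_{ad}. \tag{2}
$$

If $U_{ad}$ is bounded, the first condition follows from the second by weak compactness.

## 3. Regularized penalty method (RP-method)

Let $\{r_i\},\{\epsilon_i\},\{\chi_i\},\{\delta_i\}$ be positive sequences, and put $e_i=\epsilon_i/\chi_i$. The space $Y\times U$ carries the Hilbert product norm. For $z=(y,u)$ define

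$$
J_i(z)=f(y)+\frac1{r_i}\|y-\mathcal Tu\|_Y^2 .
$$

**Method.** Choose $u^0\in U_{ad}$. For $i=1,2,\dots$ perform the following loop.

a) Put $u^{i,0}=u^{i-1}$ and $s=1$.

b) Let $\bar z^{i,s}=(\bar y^{i,s},\bar u^{i,s})$ be the minimizer on $K$ of

$$
\Psi_{i,s}(z)=J_i(z)+\frac{\chi_i}2\|u-u^{i,s-1}\|^2 ,
$$

and take any $z^{i,s}=(y^{i,s},u^{i,s})\in K$ with

$$
\|z^{i,s}-\bar z^{i,s}\|_{Y\times U}\le e_i . \tag{3}
$$

c) If $\|u^{i,s}-u^{i,s-1}\|>\delta_i$, increase $s$ by one and return to b). Otherwise end the loop with $s(i)=s$ and $u^i=u^{i,s}$.

We put $s(i)=\infty$ if loop $i$ does not end. The minimizer in b) exists and is unique. Indeed, $(y,u)\mapsto(y-\mathcal Tu,u)$ is an automorphism of $Y\times U$, and in these variables the continuous functional $\Psi_{i,s}$ is strongly convex. By (3) and c),

$$
\|\bar u^{i,s}-u^{i,s-1}\|>\delta_i-e_i\qquad\text{for }1\le s<s(i). \tag{4}
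$$

## 4. Convergence of the RP-method

The optimal values of the penalized problems and the scaled optimality gaps are denoted by

$$
m_i=\inf_K J_i,\qquad g_{i,s}=\frac2{\chi_i}\big(J_i(\bar z^{i,s})-m_i\big)\ge0 . \tag{5}
$$

We need three short lemmas.

**LEMMA 4.1** *Under assumption (2) there is a constant $c\ge0$, depending only on Problem (P), such that*

$$
J^*-c\,r_i\le m_i\le J^*\qquad\text{for all } i. \tag{6}
$$

**Proof** The upper bound follows by evaluating $J_i$ at an optimal process. Let $B\subset G$ be a closed ball with centre $\mathcal T\tilde u$ and radius $\tau>0$, and let $M=\sup_Bf<\infty$. Take $(y,u)\in K$ and put $t=\|y-\mathcal Tu\|_Y$. If $t=0$, then $J_i(y,u)=J(u)\ge J^*$. If $t>0$, the point

$$
w=\mathcal T\tilde u+\frac\tau t(\mathcal Tu-y)
$$

lies in $B$, and $\tau y+tw=\mathcal T(\tau u+t\tilde u)$. Hence the convex combination $\frac{\tau}{\tau+t}(y,u)+\frac{t}{\tau+t}(w,\tilde u)\in K$ satisfies the state equation. Since $J^*\ge0$ and $f$ is convex,

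$$
\tau J^*\le(\tau+t)J^*\le\tau f(y)+tM .
$$

Therefore

$$
J^*\le f(y)+\frac M\tau\,t\le f(y)+\frac{t^2}{r_i}+\frac{M^2}{4\tau^2}\,r_i ,
$$

which proves (6) with $c=M^2/(4\tau^2)$. □

**LEMMA 4.2** *For every $v\in U^*$ and every step $(i,s)$ of the method,*

$$
\|\bar u^{i,s}-v\|^2+\|\bar u^{i,s}-u^{i,s-1}\|^2\le\|u^{i,s-1}-v\|^2+\frac2{\chi_i}\big(J^*-J_i(\bar z^{i,s})\big). \tag{7}
$$

**Proof** Write $\Psi=\Psi_{i,s}$, $\bar z=\bar z^{i,s}$ and $z=(\mathcal Tv,v)$. For $0<\lambda<1$, minimality of $\bar z$ and convexity of $J_i$ give

$$
\Psi(\bar z)\le\Psi\big((1-\lambda)\bar z+\lambda z\big)\le(1-\lambda)\Psi(\bar z)+\lambda\Psi(z)-\frac{\chi_i}2\lambda(1-\lambda)\|\bar u^{i,s}-v\|^2 .
$$

Subtract $(1-\lambda)\Psi(\bar z)$, divide by $\lambda$ and let $\lambda\to0$. The result is

$$
\Psi(\bar z)+\frac{\chi_i}2\|\bar u^{i,s}-v\|^2\le\Psi(z), \tag{8}
$$

and this is (7), because $J_i(z)=J^*$. □

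**LEMMA 4.3** *If loop $i$ is reached and $\delta_i>2e_i$, then $s(i)<\infty$ and, with $n_i=\max\{s(i)-2,0\}$,*

$$
\sum_{s=1}^{s(i)}g_{i,s}\ge\frac12\,n_i^2\,\delta_i(\delta_i-2e_i). \tag{9}
$$

**Proof** Let $2\le s<s(i)$. The inequality $\Psi_{i,s}(\bar z^{i,s})\le\Psi_{i,s}(\bar z^{i,s-1})$ reads

$$
g_{i,s}+\|\bar u^{i,s}-u^{i,s-1}\|^2\le g_{i,s-1}+\|\bar u^{i,s-1}-u^{i,s-1}\|^2 .
$$

By (3) and (4),

$$
g_{i,s-1}-g_{i,s}\ge(\delta_i-e_i)^2-e_i^2=\delta_i(\delta_i-2e_i)>0 . \tag{10}
$$

As the gaps are non-negative, $s(i)$ is finite and

$$
g_{i,s}\ge\big(s(i)-1-s\big)\,\delta_i(\delta_i-2e_i)\qquad\text{for }1\le s<s(i). \tag{11}
$$

Summation gives (9), since $1+\dots+n_i\ge n_i^2/2$. □

### 4.1. The case of summable parameters

**THEOREM 4.1** *Let assumption (2) hold, let $\sup_i\chi_i<\infty$, and let*

$$
\sum_{i=1}^\infty\frac{r_i+\epsilon_i}{\chi_i}<\infty,\qquad\sum_{i=1}^\infty\Big(\frac{r_i+\epsilon_i}{\chi_i\,\delta_i}\Big)^2<\infty . \tag{12}
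$$

*Consider a run of the RP-method from any $u^0\in U_{ad}$. Suppose that $\delta_i>2e_i$ for all $i$ or, more generally, that the run does not stay forever in a loop with $\delta_i\le2e_i$.*

*Then $s(i)<\infty$ for all $i$, and there is an optimal process $(\hat y,\hat u)$ such that, in the order in which the iterates are computed,*

$$
u^{i,s}\rightharpoonup\hat u\ \text{ in }U,\qquad y^{i,s}\rightharpoonup\hat y\ \text{ in }Y,\qquad f(y^{i,s})\to J(\hat u). \tag{13}
$$

**Proof** All loops end, by Lemma 4.3 and the hypothesis. Number the steps consecutively by $k=1,2,\dots$. Write $(y_k,u_k)$, $(\bar y_k,\bar u_k)$, $g_k$ for the quantities of step $k$ and $i_k$ for its loop, and put $u_0=u^0$. Let

$$
\theta_i=\frac{c\,r_i+\epsilon_i}{\chi_i}.
$$

By (12), the series $\sum\theta_i$ and $\sum\theta_i^2/\delta_i^2$ converge.

*1. The basic inequality.* Fix $v\in U^*$ and define, for $k\ge0$,

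$$
E_k=\Big(1+\|u_k-v\|^2+\sum_{j=1}^kg_j\Big)^{1/2}.
$$

Let $k\ge1$ and $i=i_k$. By (5) and (6), the last term of (7) is at most $2cr_i/\chi_i-g_k$. Since $E_{k-1}\ge1$, this gives

$$
1+\|\bar u_k-v\|^2+\sum_{j=1}^kg_j\le E_{k-1}^2+\frac{2cr_i}{\chi_i}\le\Big(E_{k-1}+\frac{cr_i}{\chi_i}\Big)^2 .
$$

Replacing $\bar u_k$ by $u_k$ changes the square root of the left-hand side by at most $e_i$, by the triangle inequality in $U\times\mathbb R$. Hence

$$
E_k\le E_{k-1}+\theta_{i_k}. \tag{14}
$$

*2. The total error is finite.* Put $S_N=\sum_{i=1}^Ns(i)\theta_i$, and choose $l$ with $\sum_{i>l}\theta_i^2/\delta_i^2\le1/16$. For $i>l$ we have $\delta_i\ge4\theta_i\ge4e_i$, so $\delta_i(\delta_i-2e_i)\ge\delta_i^2/2$. For $N>l$, inequalities (9) and (14) therefore yield

$$
\frac14\sum_{i=l+1}^Nn_i^2\delta_i^2\le\sum_{i=1}^N\sum_{s=1}^{s(i)}g_{i,s}\le E_{s(1)+\dots+s(N)}^2\le(E_0+S_N)^2 .
$$

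From $s(i)\le2+n_i$ and the Cauchy–Schwarz inequality we obtain

$$
S_N\le S_l+2\sum_{i>l}\theta_i+\sum_{i=l+1}^N\frac{\theta_i}{\delta_i}\,n_i\delta_i\le S_l+2\sum_{i>l}\theta_i+\frac12(E_0+S_N).
$$

Thus $\{S_N\}$ is bounded, that is, $\sum_k\theta_{i_k}<\infty$.

By (14), the sequence $E_k-\sum_{j\le k}\theta_{i_j}$ is non-increasing, and it is bounded below. So $\{E_k\}$ converges. Consequently,

$$
\sum_{k}g_k<\infty,\qquad\text{and}\qquad\lim_{k\to\infty}\|u_k-v\|\ \text{ exists for every }v\in U^*. \tag{15}
$$

*3. Passage to the limit.* Since $g_k\to0$, $m_i\le J^*$ and $\{\chi_i\}$ is bounded, we have $\limsup_kJ_{i_k}(\bar y_k,\bar u_k)\le J^*$. Both terms of $J_i$ are non-negative, and $r_i\to0$ by (12). Hence

$$
\|y_k-\mathcal Tu_k\|_Y\to0,\qquad\limsup_{k\to\infty}f(y_k)\le J^* . \tag{16}
$$

This follows first for $(\bar y_k,\bar u_k)$, and then for $(y_k,u_k)$ because $e_i\to0$ and $\sqrt f$ is Lipschitz continuous.

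By (15), $\{u_k\}$ is bounded. If a subsequence converges weakly to $v$, the corresponding $y_k$ converge weakly to $\mathcal Tv$ by (16). The set $K$ is weakly closed and $f$ is weakly lower semicontinuous, so (16) gives $v\in U^*$. If $v,v'$ are two weak cluster points, then

$$
2(u_k,v-v')_U=\|u_k-v'\|^2-\|u_k-v\|^2+\|v\|^2-\|v'\|^2
$$

converges by (15). Hence $(v,v-v')_U=(v',v-v')_U$, that is, $v=v'$.

So $u_k\rightharpoonup\hat u\in U^*$ and $y_k\rightharpoonup\hat y=\mathcal T\hat u$. Finally, $J^*=f(\hat y)\le\liminf_k f(y_k)$, which together with (16) completes the proof of (13). □

### 4.2. The case of the parameter rules of Kaplan and Tichatschke

We write the rules of [KT] in a common form. Let $r_i<1$, $\chi_i\le2$ and $e_i\to0$. Fix $u^*\in U^*$, $\nu\in(0,\frac14)$ and positive constants $c_0,d,d(\nu),d_1$. Numbers $b_i$, $\rho_i$ and $\gamma_i=2b_i/\chi_i$ are defined in three cases.

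(a) *Bounded $U_{ad}$* ([KT], Theorem 4.1):
$$b_i=d(\nu)\,r_i^{1-2\nu},\qquad\rho_i=d_1 .$$

(b) *Arbitrary $U_{ad}$* ([KT], Theorem 4.2(i)):
$$b_i=d\,(c_0+\rho_i)^3\big((c_0+\rho_i)r_i^{1/2}+1\big)r_i^{1/2}.$$

(c) *Arbitrary $U_{ad}$ and $G=Y$* ([KT], Theorem 4.2(ii)):
$$b_i=d(\nu)\,(c_0+\rho_i)^2\,r_i^{1-2\nu}.$$

In cases (b) and (c) the radii satisfy

$$
\rho_1>\|u^0-u^*\|,\qquad\rho_{i+1}=\rho_i+\sqrt{\gamma_i}+\sqrt3\,e_i . \tag{17}
$$

The constants of [KT] are, by their definition, such that

$$
J^*-J_i(\bar z^{i,s})\le b_i\qquad\text{whenever }\|u^{i,s-1}-u^*\|\le\rho_i . \tag{18}
$$

In case (a), moreover, $d_1$ is such that

$$
\|y^{i,s}-\mathcal Tu^{i,s}\|_Y^2+\|u^{i,s}-u^*\|^2\le d_1^2\qquad\text{for all }i\text{ and }s\ge1. \tag{19}
$$

We allow any positive constants with these properties, and their existence is now immediate. By Lemma 4.1, (18) holds as soon as $b_i\ge cr_i$, which is true for large $d$, $d(\nu)$. In case (a), the inequality $\Psi_{i,s}(\bar z^{i,s})\le\Psi_{i,s}(\mathcal Tu^*,u^*)$ gives $\|\bar y^{i,s}-\mathcal T\bar u^{i,s}\|_Y^2\le J^*+(\operatorname{diam}U_{ad})^2$. By (3), (19) then holds for large $d_1$.

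The threshold conditions (49), (77) and (80) of [KT], solved for $\delta_i$, each give

$$
\delta_i\ge e_i+\big(\gamma_i+2\sqrt3\,\rho_ie_i\big)^{1/2}. \tag{20}
$$

Finally, [KT] assumes in case (a) that $\sum r_i^{1/2-\nu}/\chi_i$ and $\sum e_i$ converge. In cases (b) and (c) its assumptions include $\inf_i\chi_i>0$, $\sum\epsilon_i<\infty$, and $\sum r_i^p<\infty$ for an exponent $p\in(0,\frac12)$. Since $r_i<1$, in every case

$$
\sum_{i=1}^\infty\frac{r_i+\epsilon_i}{\chi_i}<\infty . \tag{21}
$$

The following statement therefore contains Theorems 4.1 and 4.2 of [KT].

**THEOREM 4.2** *Let assumption (2) hold, and let $r_i<1$, $\chi_i\le2$. In any of the cases (a), (b), (c), with constants as specified above, suppose that (20) and (21) are satisfied. Then $s(i)<\infty$ for all $i$, and (13) holds for some optimal process $(\hat y,\hat u)$.*

**Proof** In each case $\inf_ib_i/r_i>0$ and $\rho_i\ge\rho_1>0$. By (20), there is a constant $C$ with $(r_i+\epsilon_i)/\chi_i\le C\delta_i^2$ for all $i$. The second series in (12) is thus at most $C$ times the first, so (12) holds.

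To apply Theorem 4.1 it remains to check that the loops end, since (20) may allow $\delta_i\le2e_i$ for finitely many $i$. Suppose that loop $i$ is reached, and put $D_s=\|u^{i,s}-u^*\|$. If $D_{s-1}\le\rho_i$, then (7) and (18) give

$$
\|\bar u^{i,s}-u^*\|^2\le D_{s-1}^2+\gamma_i-\|\bar u^{i,s}-u^{i,s-1}\|^2 . \tag{22}
$$

If also $s<s(i)$, then by (4) and (20) the right-hand side is less than $D_{s-1}^2-2\sqrt3\,e_iD_{s-1}$. This forces $D_{s-1}>2\sqrt3\,e_i$ and $\|\bar u^{i,s}-u^*\|<D_{s-1}-\sqrt3\,e_i$, whence

$$
D_s<D_{s-1}-(\sqrt3-1)\,e_i . \tag{23}
$$

So the loop ends provided that $D_s\le\rho_i$ for some $s$.

In case (a) we have $D_1\le\rho_i$ by (19). In cases (b) and (c) we show $\|u^{i,0}-u^*\|\le\rho_i$ by induction. For $i=1$ this is part of (17). If it holds for $i$, then loop $i$ ends, and $D_{s(i)-1}\le\rho_i$ by (23). Now (22), (3) and (17) give

$$
\|u^{i+1,0}-u^*\|=D_{s(i)}\le\rho_i+\sqrt{\gamma_i}+e_i\le\rho_{i+1}.
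$$

Thus all loops end, and Theorem 4.1 applies. □

**REMARK 4.1** *Theorem 4.1 allows the parameters to be fixed without knowledge of $d$, $d(\nu)$, $d_1$ or the distance from $u^0$ to $U^*$. For example,*

$$
\chi_i=1,\qquad r_i=\epsilon_i=(i+1)^{-2},\qquad\delta_i=1/i
$$

*is suitable for every Problem (P) satisfying (2) and every starting point. The rules of [KT] exclude this choice, because $\sum r_i^{1/2}=\infty$.*

**REMARK 4.2** *The proofs use only that $f$ is convex and non-negative and that $\sqrt f$ is Lipschitz continuous on $Y$. They therefore also cover the extension mentioned at the end of [KT], namely $f(y)=\|\mathcal Cy-y_d\|_{\mathcal H}^2$ with a Hilbert space $\mathcal H$, an element $y_d\in\mathcal H$ and a bounded linear operator $\mathcal C:Y\to\mathcal H$.*
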